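# The computational price of high confidence in heavy-tailed low-rank matrix recovery

Claude

*Autonomous unpublished manuscript*

We study how many noisy linear measurements an efficient algorithm needs in order to recover a $d\times d$ matrix of rank $r$ with failure probability $e^{-z}$. The design is well conditioned and its marginals have bounded fourth moments, but its entries may be dependent. The noise is conditionally centered with conditional variance at most $\sigma^2$. Without computational constraints, order $rd+z$ measurements suffice. We give a polynomial-time estimator whose Frobenius error is $O(\sigma\sqrt{m\log(d)/n})$ for $n\gtrsim m\log d$, where
$$m=rd+z+\min\big\{d\sqrt z,\ (rd^2z(z+d))^{1/3}\big\}.$$
It rests on a spectral filter built from four-cycles of sample gradients. We also reduce to estimation a testing problem that is provably hard for low-degree polynomials. If this hardness extends to polynomial-time tests, then for $z\ge d$ the quantity $m$ is, up to logarithmic factors, the efficient sample complexity of reaching error $\sigma/3$, at every rank. The barrier persists under any fixed number of design moments. At $z=d$ and bounded rank, the threshold is $d^{4/3}$, against $d$ for sub-exponential designs.

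*Keywords:* Heavy-tailed data; low-degree polynomials; low-rank matrix recovery; statistical–computational gap; trace regression

## 1. Introduction

In trace regression, a matrix $\Theta^*\in\mathbb R^{d\times d}$ of small rank $r$ is estimated from i.i.d. observations
$$y_i=\langle X_i,\Theta^*\rangle+\epsilon_i,\qquad i=1,\dots,n. \tag{1.1}$$
For Gaussian data, the optimal Frobenius error at confidence $1-e^{-z}$ has order $\sigma\sqrt{(rd+z)/n}$; see [3] for the term $rd$. A central aim of robust statistics is to keep such guarantees under heavy tails, with estimators that can be computed.

Yu, Sun and Zhou [26] showed that heavy tails in the noise are no obstacle. If the design is sub-exponential and the noise has bounded conditional variance, nuclear norm penalized Huber regression has error $O(\sigma\sqrt{r(d+z)/n})$. A convex program therefore attains the Gaussian rate, proportional to the noise scale, with failure probability $e^{-d}$. This leaves open what can be computed when the design is heavy-tailed too.

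Standard devices lose a great deal in that case. Aggregating $z$ independent estimators [14] or truncating the spectra of the summands [20] multiplies the complexity $rd$ by $z$. At $z=d$ this is no better than ignoring the rank.

We identify a different threshold. Define
$$m(r,z)=rd+z+\min\big\{d\sqrt z,\ (rd^2z(z+d))^{1/3}\big\}. \tag{1.2}$$
For well-conditioned designs with bounded fourth moments, and noise with bounded conditional variance, we prove two results.

1. A polynomial-time estimator attains error $O(\sigma\sqrt{m(r,z)\log(d)/n})$ once $n\gtrsim m(r,z)\log d$ (Theorem 3.1). Neither the error nor the sample size depends on the magnitude or the condition number of $\Theta^*$.
2. Suppose that $n\ge rd+z$ is smaller than $\min\{d\sqrt z,(rd^2z^2)^{1/3}\}$ by a suitable polylogarithmic factor. Then any estimator with error $\sigma/3$ at confidence $1-e^{-z}$ solves a testing problem on which polynomials of polylogarithmic degree have vanishing advantage (Theorem 3.2).

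For $z\ge d$, the two results match up to logarithmic factors and give the following sample sizes.

| Regime, with $z\ge d$ | Unrestricted computation | Efficient upper bound and low-degree threshold |
|---|---|---|
| $z\le r^2$ | $rd$ | $rd$ |
| $r^2\le z\le d^2/r^2$ | $rd+z$ | $(rd^2z^2)^{1/3}$ |
| $\max(r^2,d^2/r^2)\le z\le d^2$ | $rd+z$ | $d\sqrt z$ |
| $z\ge d^2$ | $z$ | $z$ |

In particular, the guarantee of [26] at $z=d$ extends to heavy-tailed designs, up to a logarithm, when $r\gtrsim\sqrt d$. At polynomially smaller ranks it meets a low-degree barrier. No adversary is involved, since the data are i.i.d. from a correctly specified model.

### 1.1. Related work and paper organization

Fan, Wang and Zhu [10] introduced shrinkage estimators for heavy-tailed trace regression. Their matrix sensing result uses a sub-Gaussian design, which [26] relaxed to a sub-exponential one. Liu and Weng [17] removed logarithmic factors from the matrix completion bounds of [26] under additional conditions. Huang and Li [15] treat heavy-tailed quadratic measurements with noise bounded in norm, so their error bound does not average out stochastic noise. Median-of-means tournaments [5, 19] attain Gaussian deviations under heavy-tailed designs, but give no efficient algorithm under a rank constraint.

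The closest work on computation is by Cherapanamjeri, Hopkins, Kathuria, Raghavendra and Tripuraneni [4]. For covariance estimation at confidence $1-2^{-d}$, under a sum-of-squares condition on eighth moments, they obtained operator norm error $\widetilde O(\sqrt{d^{3/2}/n})$ in polynomial time. They gave low-degree evidence against improving a subroutine of their method, and asked whether high confidence forces a trade-off between accuracy and computation. We address that question for low-rank regression. Our reduction applies to every estimator, and our algorithm needs no certifiability assumption.

Several ingredients have precedents. Spectral filtering originates in [6], and its use for heavy tails is developed in [7]. Robust gradient descent and its thresholded form appear in [18, 23]. Certifying a quartic form by rearranging its coefficients is familiar from tensor PCA [13]. The hard instance draws on moment matching [8] and quiet planting [1, 9]. The new elements are a bound for the four-cycle matrix under fourth moments alone, and a planted model that reaches the same threshold while being a large deviation of an exactly low-rank regression model.

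Section 2 describes the estimator and Section 3 states the guarantees. The Appendix contains all proofs.

**Notation.** The operator, Frobenius and nuclear norms are $\|A\|_2$, $\|A\|_{\rm F}$ and $\|A\|_*$, and $|x|$ is the Euclidean norm of a vector. We write $[A]_k$ for a best rank-$k$ approximation of $A$, and put
$$\mathbb V_k=\{V:\|V\|_{\rm F}\le1,\ \|V\|_*\le\sqrt k\}.$$
Matrices are identified with vectors in $\mathbb R^{d^2}$ when convenient. Throughout, $d\ge3$, $1\le r\le d$, and $z\ge1$ is an integer.

## 2. Robust matrix recovery via four-cycle filtering

### 2.1. Model and methods

We estimate the gradient of the population squared loss in model (1.1), and then apply hard thresholding. Let $H_1,\dots,H_T$ be rescaled gradients computed on disjoint blocks of data. At confidence $1-e^{-z}$, about $z$ of them may be atypically large. We therefore look for a large set $I\subset\{1,\dots,T\}$ in which no $z$ terms have a large signed sum in a low-rank direction.

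This property will be certified by four symmetric matrices. The first three are the Gram matrix and two block Gram matrices:
$$M_1(I)=(\langle H_a,H_b\rangle)_{a,b\in I},\quad M_2(I)=(H_a^{\rm T}H_b)_{a,b\in I},\quad M_3(I)=(H_aH_b^{\rm T})_{a,b\in I}.$$
Their operator norms equal those of $\sum_I{\rm vec}(H_a){\rm vec}(H_a)^{\rm T}$, $\sum_IH_aH_a^{\rm T}$ and $\sum_IH_a^{\rm T}H_a$, respectively. The *four-cycle matrix* $M_4(I)$ is indexed by ordered pairs of distinct elements of $I$:
$$M_4(I)_{(a,c),(b,e)}={\rm tr}(H_aH_b^{\rm T}H_cH_e^{\rm T})\,\mathbf 1\{a,b,c,e\text{ are distinct}\}. \tag{2.1}$$
It controls the Schatten 4-norm of signed sums. Its rows pair *opposite* vertices of the cycle, which is what keeps its norm small.

Every row of these four matrices is labelled by one or two indices. Shrinking $I$ produces principal submatrices, so it cannot increase any of the norms.

### 2.2. Algorithms

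Fix $\delta\in(0,1/2)$, a large constant $c_\delta$, and then a larger constant $C_\delta$. For a rank parameter $k$, put $T=T(k,z)=\lceil C_\delta\, m(k,z)\log d\rceil$ and
$$K_1=c_\delta(T+d^2\log d),\quad K_2=K_3=c_\delta Td,\quad K_4=c_\delta T(T+d^2)\log^2(dT).$$

**Algorithm 1 (four-cycle filter).**

1. Start with $I=\{t:\|H_t\|_{\rm F}\le d/\delta\}$.
2. While $\|M_i(I)\|_2>4K_i$ for some $i$, take a unit eigenvector $x$ of $M_i(I)$ whose eigenvalue has largest modulus. Draw a row with probabilities given by the squared coordinates of $x$, and delete its labels from $I$.
3. Return $I$.

The estimator takes as inputs $r$, $z$ and the constants $\kappa,\sigma$ of Conditions (A2) and (A3) below. The constant $C_*$ is absolute, and $\delta,C_1,C_2$ depend only on $\kappa$. Set
$$k_0=\min\{d,\ r+\lceil64r/\kappa^2\rceil\},\qquad k=\min\{d,3k_0\},$$
$$s_j=C_2\,\sigma\sqrt{m(r,z)\log(d)/n}\;(1-\kappa/4)^{-j}.$$
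Let $J\ge0$ be the least integer with $s_J\ge C_1\sigma$.

**Algorithm 2 (estimator).**

1. Apply Algorithm 1 to the first $T=T(r,z+3)$ design matrices. Compute
$$\widetilde\Theta\in\operatorname*{argmin}_\Theta\Big\{\frac1T\sum_{i\in I}|y_i-\langle X_i,\Theta\rangle|+\frac{\kappa^{3/2}}{6\sqrt r}\|\Theta\|_*\Big\},$$
and set $\Theta=[\widetilde\Theta]_r$.
2. For $j=J,J-1,\dots,1$, take $T=T(k,z+3+j)$ fresh blocks of size $b=\lceil\sigma^2/s_j^2\rceil$ and form
$$G_t=\frac1b\sum_{i\in\text{block }t}(\langle X_i,\Theta\rangle-y_i)X_i .$$
Apply Algorithm 1 to $H_t=G_t/(C_*s_j)$, and update $\Theta\leftarrow[\Theta-T^{-1}\sum_{t\in I}G_t]_{k_0}$.
3. Return $\widehat\Theta=\Theta$.

Algorithm 1 stops after at most $T$ rounds. The estimator thus requires one convex program and polynomially many eigendecompositions of polynomial size. As usual, we count these as polynomial-time operations and do not track numerical precision.

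## 3. Theoretical guarantees

Write $m=m(r,z)$. We impose the following conditions.

**(A1)** $\|\Theta^*-[\Theta^*]_r\|_{\rm F}\le\sigma\sqrt{m/n}$. This holds in particular if ${\rm rank}(\Theta^*)\le r$.

**(A2)** For some $\kappa\in(0,1]$ and every $A$, we have $\mathbb E\langle X_i,A\rangle^4\le\|A\|_{\rm F}^4$ and $\mathbb E\langle X_i,A\rangle^2\ge\kappa\|A\|_{\rm F}^2$.

**(A3)** $\mathbb E(\epsilon_i\mid X_i)=0$ and $\mathbb E(\epsilon_i^2\mid X_i)\le\sigma^2$ almost surely.

The constant one in (A2) is a normalization. The covariance of the design is unknown, and the noise may be asymmetric and heteroscedastic.

### 3.1. Recovery in polynomial time

The main probabilistic step is a bound on the four-cycle matrix after a small fraction of the sample is discarded.

**Proposition 3.1.** *Let $H_1,\dots,H_T$ be i.i.d. with $\|H_t\|_{\rm F}\le d$ and $\mathbb E\langle H_t,A\rangle^4\le\|A\|_{\rm F}^4$ for all $A$. For every $\lambda\ge1$, there is a random set $I$ with*
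$$\mathbb E|I^c|\le CT/\lambda\qquad\text{and}\qquad\mathbb E\|M_4(I)\|_2\le C\lambda T(T+d^2)\log^2(dT),$$
*where $C$ is absolute.*

Under (A3), gradients need not have fourth moments. The next result requires them only on an event of large probability.

**Proposition 3.2.** *Let $1\le k\le d$ and $T=T(k,z)$. Let $H_1,\dots,H_T$ be independent copies of $H$. Suppose that there is an event $\mathcal E$ with $\mathbb P(\mathcal E^c)\le\delta^2$ such that, for all $A$,*
$$\mathbb E\langle H,A\rangle^2\le\|A\|_{\rm F}^2,\qquad\mathbb E\{\langle H,A\rangle^4\mathbf 1_{\mathcal E}\}\le\delta^{-4}\|A\|_{\rm F}^4. \tag{3.1}$$
*With probability at least $1-5e^{-z}$, the output of Algorithm 1 satisfies*
$$\max_{S\subset I,\ |S|\le z}\ \sum_{t\in S}|\langle H_t,V\rangle|\le\delta T, \tag{3.2}$$
$$\Big|\frac1T\sum_{t\in I}\psi(\langle H_t,V\rangle)-\mathbb E\psi(\langle H,V\rangle)\Big|\le C_0\delta \tag{3.3}$$
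*for all $V\in\mathbb V_k$ and for both $\psi(x)=x$ and $\psi(x)=|x|$. Here $C_0$ is absolute.*

**Theorem 3.1.** *Assume (A1)–(A3). There is a constant $C$, depending only on $\kappa$, such that if $n\ge Cm\log d$, then Algorithm 2 uses at most $n$ observations and, with probability at least $1-e^{-z}$,*
$$\|\widehat\Theta-\Theta^*\|_{\rm F}\le C\sigma\sqrt{\frac{m\log d}{n}}. \tag{3.4}$$

**Remark 1.** As in [26], the error is proportional to the noise scale, and recovery is exact when $\sigma=0$. At $z=d$ we have $m\asymp rd+r^{1/3}d^{4/3}$, whereas the confidence boosting described in Section 1 leads to $rd^2$.

### 3.2. The computational barrier

We first record the statistical benchmark. It follows from the methods of [5, 19] and is included only for comparison.

**Proposition 3.3.** *Assume (A2), (A3) and ${\rm rank}(\Theta^*)\le r$. If $n\ge C(rd+z)$, some estimator has Frobenius error at most $C\sigma\sqrt{(rd+z)/n}$ with probability at least $1-e^{-z}$. Here $C$ depends only on $\kappa$.*

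For $p\ge4$, let $\mathcal P_p$ be the class of models (1.1) that satisfy ${\rm rank}(\Theta^*)\le r$, (A2) with $\kappa=1/5$, (A3) with $\sigma=2$, and
$$(\mathbb E|\langle X_i,A\rangle|^p)^{1/p}\le\sqrt p\,\|A\|_{\rm F}\quad\text{for all }A.$$
Other values of $\sigma>0$ are obtained by rescaling the responses.

**Theorem 3.2.** *Fix $p\ge4$. Let $d\to\infty$, and let $r,z,n$ and $\ell\ge1$ depend on $d$ in such a way that*
$$rd+z\le n\le\frac{\min\{d\sqrt z,\ (rd^2z^2)^{1/3}\}}{\ell^5\log d}. \tag{3.5}$$
*There are explicit laws $\mathbb P_0$ and $\mathbb P_1$ for $(X_i,y_i)_{i\le n}$ with the following properties.*

*(a) Let $f$ be a polynomial of degree at most $\ell$ in $X_1,\dots,X_n$, whose coefficients are arbitrary square-integrable functions of $y$. Uniformly over such $f$,*
$$|\mathbb E_1f-\mathbb E_0f|\le o(1)\sqrt{{\rm Var}_0(f)} .$$

*(b) Let $\widehat\Theta$ be any estimator, possibly randomized, such that $\|\widehat\Theta-\Theta^*\|_{\rm F}\le\sigma/3$ with probability at least $1-e^{-z}$ under every model in $\mathcal P_p$. Then the test $\mathbf 1\{\|\widehat\Theta\|_{\rm F}>1\}$ distinguishes $\mathbb P_1$ from $\mathbb P_0$ with both error probabilities tending to zero.*

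**Remark 2.** Both parts are unconditional. Part (a) with $\ell=\lceil\log^2d\rceil$ is the standard form of evidence that no polynomial-time test succeeds [16]. That last implication is a conjecture, and it is known to fail for some specially structured problems [12]. If it holds for this pair of laws, part (b) excludes every polynomial-time estimator with the stated guarantee in the range (3.5). By Proposition 3.3, inefficient estimators succeed as soon as $n\ge C(rd+z)$.

**Remark 3.** Order $rd+z$ observations are necessary even for Gaussian data. Together with (3.5), this matches $m(r,z)$ up to logarithmic factors whenever $z\ge d$ or $z\le r^2$. In the window $r^2\ll z\ll d$, both theorems remain valid but do not match. The lower bound concerns the accuracy $\sigma/3$. It obstructs a polynomially smaller $m$ in a guarantee of the form (3.4), but does not assert that (3.4) is optimal for each $n\gg m$.

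## Appendix: Proofs

The constants in $\lesssim$ are absolute unless stated otherwise.

### A.1. Auxiliary inequalities

We use two inequalities from [25]. For independent positive semidefinite $N\times N$ matrices $Y_t$,
$$\mathbb E\Big\|\sum_tY_t\Big\|_2\lesssim\Big\|\sum_t\mathbb EY_t\Big\|_2+\log(2N)\,\mathbb E\max_t\|Y_t\|_2 . \tag{A.1}$$
For fixed $d\times d$ matrices $A_t$ and independent random signs $\varepsilon_t$,
$$\mathbb E\Big\|\sum_t\varepsilon_tA_t\Big\|_2\lesssim\sqrt{\log d}\,\Big(\Big\|\sum_tA_tA_t^{\rm T}\Big\|_2+\Big\|\sum_tA_t^{\rm T}A_t\Big\|_2\Big)^{1/2}. \tag{A.2}$$
We also use Talagrand's inequality [2, Chapter 12]. Let $Z=\sup_f|\sum_{t\le T}(f(\xi_t)-\mathbb Ef)|$, where the $\xi_t$ are i.i.d., $|f|\le\tau$ and $\mathbb Ef^2\le1$. Then $Z\lesssim\mathbb EZ+\sqrt{Tz}+\tau z$ with probability at least $1-e^{-z}$.

The first lemma is a simple relative of the inequalities for matrix U-statistics in [21].

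**Lemma A.1.** *Let $\xi_1,\dots,\xi_T$ be i.i.d., and let $Y(x,x')$ be positive semidefinite of size $N$. Suppose that, for all $x,x'$, each of*
$$\|Y(x,x')\|_2,\quad T\|\mathbb EY(x,\xi_1)\|_2,\quad T\|\mathbb EY(\xi_1,x)\|_2,\quad T^2\|\mathbb EY(\xi_1,\xi_2)\|_2$$
*is at most $K$. Then $\mathbb E\|\sum_{a\ne c}Y(\xi_a,\xi_c)\|_2\lesssim K\log^2(2NT)$.*

*Proof.* The sum is four times the average, over subsets $J$ of the indices, of $\sum_{a\in J}Z_a$, where $Z_a=\sum_{c\notin J}Y(\xi_a,\xi_c)$. Fix $J$ and put $\bar Y(x)=\mathbb EY(\xi_1,x)$. Applying (A.1) conditionally on $(\xi_c)_{c\notin J}$ gives
$$\mathbb E\Big\|\sum_{a\in J}Z_a\Big\|_2\lesssim T\,\mathbb E\Big\|\sum_{c\notin J}\bar Y(\xi_c)\Big\|_2+\log(2N)\,\mathbb E\max_{a\in J}\|Z_a\|_2 .$$
The first term is $\lesssim K\log(2N)$ by (A.1). The maximum is the norm of the block diagonal matrix with blocks $Z_a$. Given $(\xi_a)_{a\in J}$, this matrix is an independent sum over $c$. Its summands and its mean have norm at most $K$, so (A.1) bounds its expected norm by $CK\log(2NT)$. ∎

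The second lemma uses the inclusion–exclusion argument of Pisier [22].

**Lemma A.2.** *For matrices $x_a$, let $W=\sum x_a$, $A=\sum x_ax_a^{\rm T}$, $B=\sum x_a^{\rm T}x_a$ and $\beta=\max(\|A\|_{\rm F},\|B\|_{\rm F})$. Let $Q$ be the sum of ${\rm tr}(x_ax_b^{\rm T}x_cx_e^{\rm T})$ over distinct $a,b,c,e$. Then $\|WW^{\rm T}\|_{\rm F}^2\lesssim|Q|+\beta^2$.*

*Proof.* Put $F=\|WW^{\rm T}\|_{\rm F}=\|W^{\rm T}W\|_{\rm F}$. The unrestricted sum equals $F^2$. By inclusion–exclusion, $F^2-Q$ is a fixed linear combination of sums in which some indices are identified and the others are free. We bound each type, using $|{\rm tr}(Z^2)|\le\|Z\|_{\rm F}^2$.

- One adjacent pair gives $\langle A,WW^{\rm T}\rangle$ or $\langle B,W^{\rm T}W\rangle$, each at most $\beta F$.
- One opposite pair gives at most $\sum_a\|x_aW^{\rm T}\|_{\rm F}^2=\langle B,W^{\rm T}W\rangle\le\beta F$.
- Two adjacent pairs give $\|A\|_{\rm F}^2$ or $\|B\|_{\rm F}^2$. Two opposite pairs give at most $\sum_{a,b}\|x_ax_b^{\rm T}\|_{\rm F}^2=\|B\|_{\rm F}^2$.
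- Four equal indices give $\sum_a\|x_ax_a^{\rm T}\|_{\rm F}^2\le\beta^2$.
- Three equal indices give $\sum_a\langle x_ax_a^{\rm T},Wx_a^{\rm T}\rangle$, which is at most $\beta\sqrt{\beta F}$ in modulus.

Hence $F^2\le|Q|+C(\beta F+\beta^2)$, and the claim follows. ∎

### A.2. Proof of Proposition 3.1

Write $L=\log(dT)$. For fixed $P$ and $Q$, their singular value decompositions and Minkowski's inequality give
$$\mathbb E\|PH_t^{\rm T}Q\|_{\rm F}^4\le\|P\|_{\rm F}^4\|Q\|_{\rm F}^4. \tag{A.3}$$
The entries of $M_4$ can be written as
$$\mu_{abce}={\rm tr}(H_aH_b^{\rm T}H_cH_e^{\rm T})=\langle H_a,H_eH_c^{\rm T}H_b\rangle=\langle H_c,H_bH_a^{\rm T}H_e\rangle .$$
For an index set $J$ and a matrix $h$, define
$$\Gamma_J(h)=\sum_{b\ne e\in J}{\rm vec}(H_eh^{\rm T}H_b)\,{\rm vec}(H_eh^{\rm T}H_b)^{\rm T}.$$
Let $\Gamma_c$ denote $\Gamma_J(H_c)$ when $J$ consists of all indices other than $c$.

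*Step 1: triples.* Put $K=\lambda Td^2(T+d^2)$ and $v_{be}={\rm vec}(H_eH_c^{\rm T}H_b)$. Applying (A.3) to $H_c$ gives $\mathbb E|v_{be}|^4\le d^8$. Therefore
$$\mathbb P\big(\max_{b,e}|v_{be}|^2>K\big)\le T^2d^8/K^2\le\lambda^{-2}.$$

Condition on $H_c$, and let $\|A\|_{\rm F}=1$. Integrating over $H_b$ alone gives
$$\mathbb E_b\langle v_{be},A\rangle^2\le\|H_cH_e^{\rm T}A\|_{\rm F}^2\le d^4 .$$
Integrating over $H_e$ alone gives the same bound $d^4$. By (A.3), integrating over both gives at most $d^2$. Thus Lemma A.1 applies, with constant $K$, to $v_{be}v_{be}^{\rm T}\mathbf 1\{|v_{be}|^2\le K\}$. Markov's inequality now yields
$$\mathbb P(\|\Gamma_c\|_2>K_\Gamma)\lesssim1/\lambda,\qquad K_\Gamma:=\lambda^2Td^2(T+d^2)L^2 .$$

*Step 2: rows.* For $a\ne c$, let $R_{ac}=\sum_{b,e}\mu_{abce}^2$, with all four indices distinct. By (A.3), $\mathbb E(\mu_{abce}^4\mid H_a,H_c)\le d^8$. Given $H_a$ and $H_c$, terms with disjoint pairs $\{b,e\}$ are independent. So $R_{ac}$ has conditional mean at most $T^2d^4$ and conditional variance at most $4T^3d^8$. It follows that
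$$\mathbb P(R_{ac}>K_R)\le4/(\lambda^4T),\qquad K_R:=2\lambda^2T^2d^4 .$$
Define
$$I=\{c:\ \|\Gamma_c\|_2\le K_\Gamma\text{ and }R_{ac}\le K_R\text{ for all }a\ne c\}.$$
Steps 1 and 2 give $\mathbb E|I^c|\lesssim T/\lambda$.

*Step 3: the norm.* Fix a set $J$ and condition on $(H_b)_{b\in J}$. For distinct $a,c\notin J$, let $\rho_{ac}=(\mu_{abce})_{b\ne e\in J}$ and
$$Y(H_a,H_c)=\rho_{ac}\rho_{ac}^{\rm T}\,\mathbf 1\{|\rho_{ac}|^2\le K_R,\ \|\Gamma_J(H_a)\|_2\le K_\Gamma,\ \|\Gamma_J(H_c)\|_2\le K_\Gamma\}.$$
For a unit vector $x$,
$$\mathbb E_a\langle\rho_{ac},x\rangle^2\le\Big\|\sum_{b,e}x_{be}H_eH_c^{\rm T}H_b\Big\|_{\rm F}^2\le\|\Gamma_J(H_c)\|_2 .$$
Hence $\|\mathbb E_aY\|_2\le K_\Gamma$, and likewise $\|\mathbb E_cY\|_2\le K_\Gamma$.

The second moment operator of $H_c$ is at most the identity. So the mean of the middle expression above is at most the squared Hilbert–Schmidt norm of the map $h\mapsto\sum x_{be}H_eh^{\rm T}H_b$. This equals
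$$\Big\|\sum_{b,e}x_{be}H_e\otimes H_b\Big\|_{\rm F}^2\le\|M_1(J)\|_2^2 .$$
Lemma A.1 therefore applies with constant $K_R+TK_\Gamma+T^2\|M_1(J)\|_2^2$. By (A.1), $\mathbb E\|M_1(J)\|_2\lesssim T+d^2L$. Taking square roots before removing the conditioning, we obtain
$$\mathbb E\Big\|\sum_{a\ne c\notin J}Y(H_a,H_c)\Big\|_2^{1/2}\lesssim\lambda T(T+d^2)L^2. \tag{A.4}$$

Let $M^J$ be the part of $M_4(I)$ whose row labels lie outside $J$ and whose column labels lie in $J$. The indicator in $Y$ equals one whenever $a,c\in I$. Thus (A.4) bounds $\mathbb E\|M^J\|_2$. Finally, $M_4(I)$ is $16$ times the average of $M^J$ over all $J$. ∎

### A.3. Proof of Proposition 3.2

*Step 1: a large admissible set exists.* Call a set $I'$ admissible if $\|H_t\|_{\rm F}\le d/\delta$ on $I'$ and $\|M_i(I')\|_2\le K_i$ for $i=1,\dots,4$. Let $\mathcal B$ be a smallest set whose complement is admissible.

The matrices $\delta H_t\mathbf 1\{\mathcal E_t,\ \|H_t\|_{\rm F}\le d/\delta\}$ satisfy the assumptions of Proposition 3.1. Each indicator vanishes with probability at most $2\delta^2$. Apply that proposition with $\lambda$ a large multiple of $\delta^{-2}$. Bound $M_1,M_2,M_3$ by (A.1), using $T\ge d\log d$. For large $c_\delta$, Markov's inequality shows that the resulting set, without the indices whose indicator vanishes, is admissible with probability at least $1-\delta^2$. Hence $\mathbb E|\mathcal B|\le4\delta^2T$.

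Subsets of admissible sets are admissible. Changing one $H_t$ therefore changes $|\mathcal B|$ by at most one. By the bounded differences inequality, $|\mathcal B|\le5\delta^2T$ outside an event of probability $e^{-2\delta^4T}\le e^{-z}$.

*Step 2: the filter deletes few indices.* Consider a round with matrix $M=M_i(I)$, eigenvector $x$ and eigenvalue $\mu$, so that $|\mu|=\|M\|_2>4K_i$. Write $x=x'+x''$, where $x''$ is the part on rows with a label in $\mathcal B$. Put $q=|x''|^2$. Then
$$K_i\ge|x'^{\rm T}Mx'|=|\mu(1-2q)+x''^{\rm T}Mx''|\ge|\mu|(1-3q),$$
so $q\ge1/4$. Each round thus removes an element of $\mathcal B$ with conditional probability at least $1/4$. By Azuma's inequality, the loop ends within $8\lceil5\delta^2T\rceil$ rounds, except with probability $e^{-c\delta^2T}\le e^{-z}$. Consequently $|I^c|\lesssim\delta^2T$.

*Step 3: proof of (3.2).* Take $S\subset I$ with $|S|\le z$, signs $s_t$, and $W=\sum_{t\in S}s_tH_t$. We must show that $\langle W,V\rangle\le\delta T$. In this step, write $m=m(k,z)$.

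Suppose first that the minimum in $m$ is $d\sqrt z$. Then $\|W\|_{\rm F}^2\le4zK_1\le\delta^2T^2$ for large $C_\delta$, as required.

Otherwise $z\le d^2/k^2$. In that case
$$m\le3d^2,\qquad m^3\ge kd^2z(z+d),\qquad m\ge kz .$$
Apply Lemma A.2 to $x_t=s_tH_t$. Here $Q$ is the quadratic form of $M_4(I)$ at the vector $(s_as_c)_{a\ne c\in S}$, so $|Q|\le4z^2K_4$. The inequality $\|A\|_{\rm F}^2\le\|A\|_2\,{\rm tr}A$ gives $\beta^2\le4K_2zd^2/\delta^2$.

The Schatten $4/3$-norm of $V$ is at most $(\|V\|_{\rm F}\|V\|_*)^{1/2}\le k^{1/4}$. By Hölder's inequality,
$$\langle W,V\rangle^4\le k\|WW^{\rm T}\|_{\rm F}^2\lesssim c_\delta\delta^{-2}(m^2T^2+m^3T)\log^2(dT).$$
Since $m\le3d^2$, we have $m\log(dT)/T\lesssim(\log C_\delta)/C_\delta$. The right side is therefore at most $\delta^4T^4$ for large $C_\delta$.

*Step 4: proof of (3.3).* Let $\bar H_t=H_t\mathbf 1\{\|H_t\|_{\rm F}\le d/\delta\}$ and $\tau=\delta T/z\ge1/\delta$. Let $\varphi_1(x)$ be $\psi$ evaluated at the projection of $x$ onto $[-1/\delta,1/\delta]$, and let $\varphi_2(x)=\min\{(|x|-1/\delta)_+,\tau\}$. These functions are 1-Lipschitz, vanish at zero and are bounded by $\tau$.

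Symmetrization, contraction, (A.1), (A.2) and Talagrand's inequality give
$$\sup_{V\in\mathbb V_k}\Big|\sum_{t=1}^T\{\varphi(\langle\bar H_t,V\rangle)-\mathbb E\varphi(\langle\bar H_t,V\rangle)\}\Big|\lesssim\sqrt{k\log d\,(Td+\delta^{-2}d^2\log d)}+\sqrt{Tz}+\tau z\lesssim\delta T .$$
With probability at least $1-3e^{-z}$, this holds for $\varphi_2$ and for both versions of $\varphi_1$.

Fix $V$ and write $x_t=\langle\bar H_t,V\rangle$. Since $\mathbb E\varphi_2(x_t)\le\delta$, we have $\sum_t\varphi_2(x_t)\lesssim\delta T$. In particular, $\varphi_2(x_t)=\tau$ for at most $Cz$ indices. Moreover,
$$|\psi(x)-\varphi_1(x)|\le\varphi_2(x)+|x|\,\mathbf 1\{\varphi_2(x)=\tau\}.$$
Applying (3.2) to those indices, in groups of $z$, gives $\sum_{t\in I}|\psi(x_t)-\varphi_1(x_t)|\lesssim\delta T$.

Omitting $I^c$ changes $\sum_t\varphi_1(x_t)$ by at most $|I^c|/\delta\lesssim\delta T$. Finally, the two truncations change the expectation by at most $2\delta$. These bounds together prove (3.3). ∎

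### A.4. Proof of Theorem 3.1

Put $\Theta^\circ=[\Theta^*]_r$. Let $\Sigma$ be the second moment operator of $X_i$, so that $\kappa\,{\rm Id}\preceq\Sigma\preceq{\rm Id}$.

*Step 1: the initial estimate.* The design satisfies (3.1), so Proposition 3.2 applies with rank parameter $r$. By Hölder's inequality, $\mathbb E|\langle X_i,A\rangle|\ge\kappa^{3/2}\|A\|_{\rm F}$.

Let $z'=z+3$ and $e_i=y_i-\langle X_i,\Theta^\circ\rangle$, so that $\mathbb Ee_i^2\le4\sigma^2$. Bernstein's inequality gives $\sum_{i\le T}\min(|e_i|,\sigma T/z')\lesssim\sigma T$ with probability at least $1-e^{-z'}$. On this event, the set $O=\{i:|e_i|>\sigma T/z'\}$ satisfies $|O|\lesssim z'$ and $\sum_{i\notin O}|e_i|\lesssim\sigma T$.

Write $\Delta=\widetilde\Theta-\Theta^\circ$ and $a_i=\langle X_i,\Delta\rangle$. The difference $|e_i-a_i|-|e_i|$ is at least $|a_i|-2|e_i|$ and at least $-|a_i|$. We use the first bound off $O$ and the second on $O$. By (3.2) and (3.3),
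$$\frac1T\sum_{i\in I}(|e_i-a_i|-|e_i|)\ge\kappa^{3/2}\|\Delta\|_{\rm F}-C\delta\Big(\|\Delta\|_{\rm F}+\frac{\|\Delta\|_*}{\sqrt r}\Big)-C\sigma .$$
By optimality of $\widetilde\Theta$ and decomposability of the nuclear norm, the left side is at most
$$\frac{\kappa^{3/2}}{6\sqrt r}\big(2\sqrt{2r}\,\|\Delta\|_{\rm F}-\|\Delta\|_*\big).$$
If $C\delta\le\kappa^{3/2}/6$, it follows that $\|\Delta\|_{\rm F}\lesssim\sigma/\kappa^{3/2}$. Truncation to rank $r$ at most doubles the error. Hence $\|[\widetilde\Theta]_r-\Theta^\circ\|_{\rm F}\le C_1\sigma$. This settles the case $\sigma=0$, so assume from now on that $\sigma>0$.

*Step 2: the gradients satisfy (3.1).* Condition on the past at stage $j$, and suppose that $\|\Theta-\Theta^\circ\|_{\rm F}\le s:=s_j$. For large $C_2$, (A1) gives $\|\Theta^*-\Theta^\circ\|_{\rm F}\le\kappa s/4$. Now let $a_i=\langle X_i,\Theta-\Theta^*\rangle$. For $\|A\|_{\rm F}=1$,
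$$\langle G_t,A\rangle=\frac1b\sum a_i\langle X_i,A\rangle-\frac1b\sum\epsilon_i\langle X_i,A\rangle .$$
The two terms have $L_2$ norms at most $2s$ and $\sigma/\sqrt b\le s$, respectively.

Let $\mathcal E$ be the event that $b^{-1}\sum a_i^2\le8s^2/\delta^2$ and $\max_i|\epsilon_i|\le\sigma\sqrt{2b}/\delta$. Then $\mathbb P(\mathcal E^c)\le\delta^2$. By Cauchy–Schwarz, the first term restricted to $\mathcal E$ has $L_4$ norm at most $\sqrt8\,s/\delta$.

On $\mathcal E$, the second term is the average of the independent variables $Z_i=\epsilon_i\mathbf 1\{|\epsilon_i|\le\sigma\sqrt{2b}/\delta\}\langle X_i,A\rangle$. By (A2) and (A3),
$$|\mathbb EZ_i|\le\sigma/\sqrt b,\qquad\mathbb EZ_i^2\le\sigma^2,\qquad\mathbb EZ_i^4\le2b\sigma^4/\delta^2 .$$
Their average therefore has fourth moment $\lesssim\sigma^4/(b^2\delta^2)\le s^4/\delta^2$. This proves (3.1) for $H_t=G_t/(C_*s)$ with an absolute $C_*$.

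Put $E_0=T^{-1}\sum_{t\in I}G_t-\Sigma(\Theta-\Theta^*)$. If $C_0C_*\delta\le\kappa/4$, then (3.3) gives $\langle E_0,V\rangle\le\kappa s/4$ for all $V\in\mathbb V_k$.

*Step 3: contraction.* We use the following form of a standard hard thresholding bound (compare [24]). For every matrix $Z$,
$$\|[Z]_{k_0}-\Theta^\circ\|_{\rm F}\le(1+\kappa/4)\|Z-\Theta^\circ\|_{\rm F}. \tag{A.5}$$
This is trivial if $k_0=d$. Otherwise, put $E=Z-\Theta^\circ$, $R=Z-[Z]_{k_0}$ and $\rho=\sqrt{r/(k_0-r)}\le\kappa/8$. Weyl's inequality gives $\sqrt r\|R\|_2\le\rho\|E\|_{\rm F}$.

Let $\Theta'$ be the compression of $\Theta^\circ$ to the orthogonal complements of the top $k_0$ left and right singular spaces of $Z$. It has rank at most $r$, and $\|R-\Theta'\|_{\rm F}\le\|E\|_{\rm F}$. Hence $\|\Theta'\|_{\rm F}\le(1+\rho)\|E\|_{\rm F}$, and
$$\|[Z]_{k_0}-\Theta^\circ\|_{\rm F}^2=\|E\|_{\rm F}^2-\|R\|_{\rm F}^2+2\langle R,\Theta'\rangle\le(1+4\rho)\|E\|_{\rm F}^2 .$$
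This proves (A.5).

Let $Z=\Theta-T^{-1}\sum_{t\in I}G_t$. Let $P$ project onto the sum of the column spaces of $[Z]_{k_0}$, $\Theta$ and $\Theta^\circ$. Its rank is at most $k$, so $\|PE_0\|_{\rm F}\le\kappa s/4$. Also $[Z]_{k_0}$ is a best rank-$k_0$ approximation of $PZ$, and
$$PZ-\Theta^\circ=P\big\{({\rm Id}-\Sigma)(\Theta-\Theta^\circ)+\Sigma(\Theta^*-\Theta^\circ)-E_0\big\}.$$
This matrix has Frobenius norm at most $(1-\kappa/2)s$. By (A.5) applied to $PZ$, the new iterate is within $(1-\kappa/4)s_j=s_{j-1}$ of $\Theta^\circ$.

*Step 4: conclusion.* By induction, $\|\widehat\Theta-\Theta^\circ\|_{\rm F}\le s_0$. Together with (A1), this gives (3.4). The total failure probability is at most $6e^{-z-3}+5\sum_{j\ge1}e^{-z-3-j}\le e^{-z}$.

It remains to count observations, with constants depending on $\kappa$. For $1\le j\le J$ we have $s_j\le2C_1\sigma$, so the block size is $\lesssim\sigma^2/s_j^2$. Also $T(k,z+3+j)\lesssim(j+4)m\log d$. The stages therefore use at most a constant times
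$$\frac{\sigma^2m\log d}{s_0^2}\sum_{j\ge1}(j+4)(1-\kappa/4)^{2j}\lesssim\frac n{C_2^2}$$
observations. This is at most $n/2$ for large $C_2$. The initial estimate uses $O(m\log d)\le n/2$ more. ∎

### A.5. Proof of Proposition 3.3

Form $T\asymp rd+z$ blocks of size $b=\lfloor n/T\rfloor\ge80/\kappa^2$. For $\Delta$ of rank at most $2r$, call a block good if
$$\frac1b\sum\langle X_i,\Delta\rangle^2\ge\frac\kappa2\|\Delta\|_{\rm F}^2\quad\text{and}\quad\Big(\frac1b\sum\epsilon_i\langle X_i,\Delta\rangle\Big)^2\le\frac{20\sigma^2}b\|\Delta\|_{\rm F}^2 .$$
By Chebyshev's inequality, this has probability at least $0.9$. After factorizing $\Delta$, the event is defined by two polynomial inequalities of degree four in $4rd$ parameters. Such events form a class of VC dimension $O(rd)$ [11]. Hence, with probability at least $1-e^{-z}$, every $\Delta$ has a strict majority of good blocks.

On this event, $\Theta^*$ has strictly smaller squared loss, on most blocks, than any matrix of rank at most $r$ at distance greater than $\rho=18\sigma/(\kappa\sqrt b)$. Output any matrix of rank at most $r$ that is not beaten in this sense by such a matrix at distance greater than $\rho$ from it. Then $\Theta^*$ qualifies, and every qualifying matrix is within $\rho$ of $\Theta^*$. ∎

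### A.6. Proof of Theorem 3.2

**The two laws.** Put
$$\zeta=\frac z{8(p+6)\log d},\qquad\pi=\frac\zeta n,\qquad\gamma=\frac n{d\sqrt\zeta},\qquad\gamma'=\frac{n^{3/2}}{\zeta d\sqrt r}.$$
Condition (3.5) implies $\ell^5(\gamma+\gamma')\to0$, $n\le d^2$ and $\pi\le1/2$. Since $n\ge rd$ and $\gamma'\to0$, it also implies $\zeta\ge\sqrt n$ for large $d$.

Under both laws, $y=u+\eta$ with $u,\eta$ independent $N(0,I_n)$ vectors, and $X_i=Z_i/2$, where $Z_i$ is the $i$th row of a matrix $Z\in\mathbb R^{n\times d^2}$. Let $G$ be an independent standard Gaussian matrix of that size. Under $\mathbb P_0$, set $Z=G$.

Under $\mathbb P_1$, draw independent uniform signs $U_{jh}$ and $s_l$, and a uniform map $g:\{1,\dots,d\}\to\{1,\dots,r\}$. Set $A_{jl}=U_{j,g(l)}s_l$ and $V=A/d$. Then $V$ has rank at most $r$ and unit Frobenius norm. Draw independent $\chi_i\sim{\rm Bernoulli}(\pi)$, and put
$$v_i=u_i(1-\chi_i/\pi)/d .$$
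If $|v|>2\gamma$, replace $v$ by zero. This has probability $O(1/\zeta)$, because $|v|^2$ has mean at most $\gamma^2$ and variance at most $6\gamma^4/\zeta$. Viewing $A$ and $V$ as vectors, set
$$Z=(I_n-vv^{\rm T})^{1/2}\,G\,(I_{d^2}-VV^{\rm T})+vA^{\rm T}. \tag{A.6}$$

**Proof of (a).**

*Step 1: Hermite expansion.* Equip polynomials with the bilinear form for which distinct monomials are orthogonal and $\langle\Lambda^\alpha,\Lambda^\alpha\rangle=\alpha!$. Let $\Phi_q$ be the homogeneous part of degree $q$ of
$$\Phi(\Lambda)=\mathbb E_1\big\{e^{\langle\Lambda,Z\rangle-\|\Lambda\|_{\rm F}^2/2}\mid u\big\}.$$
Then $\langle\Phi_q,\Phi_q\rangle=\sum_{|\alpha|=q}\mathbb E_1\{h_\alpha(Z)\mid u\}^2$, where the $h_\alpha$ are the orthonormal Hermite polynomials. Expanding $f$ in this basis and using Cauchy–Schwarz, it suffices to prove
$$\sum_{q=1}^\ell\mathbb E\langle\Phi_q,\Phi_q\rangle\to0 . \tag{A.7}$$

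Given $v$, let $\xi\sim N(0,I_n-vv^{\rm T})$ and $w=v+{\rm i}\,\xi/d$. Denote the columns of $\Lambda$ by $\lambda_j$, $j\le d^2$. From (A.6),
$$\Phi(\Lambda)=\mathbb E\Big\{\prod_{j\le d^2}\exp\big(A_j\,w^{\rm T}\lambda_j-(v^{\rm T}\lambda_j)^2/2\big)\ \Big|\ u\Big\}.$$
Let $f_q$ be the part of degree $q$ of $\exp(w^{\rm T}\lambda-(v^{\rm T}\lambda)^2/2)$. Let primes denote a second copy, independent given $u$, and put $c_q=\langle f_q,f_q'\rangle$. Since $A_j=\pm1$,
$$\mathbb E\langle\Phi_q,\Phi_q\rangle=\sum_{\beta\in\mathbb N^{d^2},\ |\beta|=q}(\mathbb EA^\beta)^2\ \mathbb E\prod_jc_{\beta_j}. \tag{A.8}$$

*Step 2: the coefficients.* Put
$$t_1=|v^{\rm T}v'|,\quad t_2=\frac{|v^{\rm T}\xi'|+|\xi^{\rm T}v'|}d,\quad t_3=\frac{|\xi^{\rm T}\xi'|}{d^2},\quad t=t_1+t_2+t_3 .$$
The polynomial $f_q$ is a combination of products of $q$ linear forms in $v$ and $w$, with absolute coefficients summing to at most $e^{3/2}$. The pairing of two such products is a permanent with entries bounded by $t$. Hence $|c_q|\le e^3q!\,t^q\le(C\ell t)^q$ for $1\le q\le\ell$.

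In degree two there is a cancellation. We have $c_2=\frac12{\rm tr}\{(ww^{\rm T}-vv^{\rm T})(w'w'^{\rm T}-v'v'^{\rm T})\}$, and so
$$|c_2|\lesssim t_1t_3+t_2^2+t_3^2 .$$

Before truncation, $d^2v^{\rm T}v'$ is a sum of $n$ independent centered variables whose $j$th absolute moments are at most $4\cdot2^jj!\,\pi^{2-2j}$. Truncation can only decrease $t_1$. Since $n\pi^2\ge1$, Bernstein's inequality gives the first of the following bounds for $q\le\ell$. The other two follow from Gaussian moments.
$$\|t_1\|_{L_q}\lesssim\frac{\ell\sqrt n}{\pi d^2},\qquad\|t_2\|_{L_q}\lesssim\frac{\ell\gamma}d,\qquad\|t_3\|_{L_q}\lesssim\frac{\ell\sqrt n}{d^2}.$$
With $R=d/\sqrt r$, it follows that
$$\|Rt\|_{L_q}\lesssim\ell\gamma',\qquad\big\|d\,|c_2|^{1/2}\big\|_{L_q}\lesssim\ell\gamma . \tag{A.9}$$

*Step 3: moments of $A$.* Let $F$ be a set of $j$ cells, $1\le j\le\ell$, that meets $p_1$ rows and $p_2$ columns. Let $A^F$ be the product of the corresponding entries. If $\mathbb EA^F\ne0$, then every row and column contains an even number of cells of $F$, so $p_1,p_2\le j/2$.

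Furthermore, $\mathbb E(A^F\mid g)$ vanishes unless each of the $p_2$ columns shares its value of $g$ with another one. In that case at least $p_2/2$ columns repeat an earlier value. Hence $(\mathbb EA^F)^2\le(4p_2/r)^{p_2}$. There are at most $d^{p_1+p_2}j^{2j}$ such sets, and $d\ge r$. Therefore
$$\sum_{|F|=j}(\mathbb EA^F)^2\le(C\ell^3R)^j. \tag{A.10}$$

*Step 4: summation.* Consider the multi-indices in (A.8) with $j_1$ odd entries, $j_2$ entries equal to two, and $j_4$ even entries that are at least four. Then $j_1+4j_4\le q-2j_2$, and $\mathbb EA^\beta$ depends only on the set of odd entries.

The positive even entries can be placed in at most $d^{2j_2+2j_4}$ ways, and the values can be assigned in at most $2^q$ ways. Since $d^2\le R^4$, (A.10) bounds the contribution of these multi-indices by
$$2^q\,\mathbb E\big\{(C\ell^4Rt)^{q-2j_2}(d^2|c_2|)^{j_2}\big\}.$$
Summing over $(j_1,j_2,j_4)$ and using (A.9) gives $\mathbb E\langle\Phi_q,\Phi_q\rangle\le\{C\ell^5(\gamma+\gamma')\}^q$. This proves (A.7).

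**Proof of (b).** Under $\mathbb P_0$, the data are i.i.d. from a model in $\mathcal P_p$ with $\Theta^*=0$. The test therefore errs with probability at most $e^{-z}\to0$. We show that a typical sample from $\mathbb P_1$ can be explained as a large deviation of a model in $\mathcal P_p$ with $\Theta^*=2V$.

*Step 1: conditioning on the exceptional rows.* Let $S=\{i:\chi_i=1\}$, $a=|v_S|^2$ and $Z^\perp=Z(I-VV^{\rm T})$. Ignore for now the event that $v$ is replaced by zero.

Given $(A,\chi,u)$, and in an orthonormal basis of $V^\perp$, the $d^2-1$ columns of $Z^\perp$ are independent $N(0,I-vv^{\rm T})$ vectors. The law of the rows in $S$ does not involve $u_{S^c}$. Given those rows, the remaining rows $Z_i^\perp$ have means $u_iF$, where
$$F=-\frac{(Z_S^\perp)^{\rm T}v_S}{d(1-a)}\in V^\perp,\qquad\mathbb E(|F|^2\mid v_S)\le\frac a{1-a}.$$
Each of their columns has covariance $I-v_{S^c}v_{S^c}^{\rm T}/(1-a)$. Also $\langle Z_i,V\rangle=u_i$ for $i\notin S$.

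Let $Q_F$ be the law of a single pair
$$\big(u_0(V+F)+G_0,\ u_0+\eta_0\big),$$
where $u_0,\eta_0$ are standard normal, $G_0$ is standard Gaussian on $V^\perp$, and all three are independent. Given $u_{S^c}$, the rows outside $S$ differ from i.i.d. draws from $Q_F$ only through the covariance above. It has one eigenvalue $1-x$, with $x=|u_{S^c}|^2/\{d^2(1-a)\}$, and all others equal to one.

If $a\le4\gamma^2$ and $|u_{S^c}|^2\le2n$, then $x\le4n/d^2\to0$. The Kullback–Leibler divergence from the i.i.d. law is then
$$\frac{d^2-1}2\{-x-\log(1-x)\}\le\frac{8n^2}{d^2}=8\gamma^2\zeta=o(z). \tag{A.11}$$

To handle the exceptional events, define a law $\mathbb P_1'$ sequentially. First generate $\mathcal O=(A,\chi,u_S,y_S,Z_S)$ with the untruncated $v_S$, making an arbitrary choice if $a>4\gamma^2$. Then draw $u_{S^c}$ and $\eta_{S^c}$. Generate the remaining rows from the conditional law above if $|u_{S^c}|^2\le2n$, and from the conditional law under $Q_F$ otherwise. The total variation distance between $\mathbb P_1'$ and $\mathbb P_1$ is $o(1)$.

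With probability tending to one, $\mathcal O$ satisfies
$$a\le4\gamma^2,\quad|S|\le2\zeta,\quad|F|\le0.1,\quad\text{and}\quad|Z_i|\le3d,\ |y_i|\le d\ \text{ for }i\in S .$$
Fix such an $\mathcal O$. Let $\mathbb Q$ be the law that keeps the observations in $S$ fixed and draws the others independently from $Q_F$. By (A.11), ${\rm KL}(\mathbb P_1'(\cdot\mid\mathcal O)\,\|\,\mathbb Q)=o(z)$, uniformly over these $\mathcal O$.

*Step 2: an i.i.d. model that explains the sample.* Put $\omega=d^{-p-3}$. For $i\in S$, let $e_i=y_i-\langle Z_i,V\rangle$, which almost surely satisfies $0<|e_i|\le2d$. Define a law $P^*$ for one pair as follows.

- With probability $1-|S|\omega$, draw the pair from $Q_F$.
- For each $i\in S$, with probability $\omega$, take the pair $(Z_i,\langle Z_i,V\rangle+\epsilon)$. Here $\epsilon=e_i$ with probability $1/(1+e_i^2)$, and $\epsilon=-1/e_i$ otherwise.

In every component, the noise has conditional mean zero and variance one. With design $X=Z/2$, the regression matrix is exactly $\Theta^*=2V$.

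Under $Q_F$, every unit marginal of $Z$ is a centered Gaussian with standard deviation in $[0.9,1.1]$. The atoms contribute at most $d^2\omega(3d)^p=o(1)$ to its fourth and $p$th moments. Thus this model belongs to $\mathcal P_p$ for large $d$.

Consider an i.i.d. sample of size $n$ from $P^*$. The probability that it reproduces $(Z_i,y_i)$ at each position $i\in S$, and uses the component $Q_F$ at every other position, is at least
$$(1-|S|\omega)^n\Big(\frac\omega{5d^2}\Big)^{2\zeta}\ge\frac12e^{-z/4}\ge e^{-z/2}.$$
Conditionally on this event, the sample has law $\mathbb Q$. By the assumption on the estimator, the event $\mathcal F=\{\|\widehat\Theta-2V\|_{\rm F}>2/3\}$ therefore satisfies $\mathbb Q(\mathcal F)\le e^{-z/2}$.

*Step 3: change of measure.* The data processing inequality gives
$$\mathbb P_1'(\mathcal F\mid\mathcal O)\le\frac{o(z)+\log2}{z/2}\to0 .$$
Hence $\|\widehat\Theta\|_{\rm F}\ge4/3$ with $\mathbb P_1$-probability tending to one. ∎
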